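\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{assumptions*}{Assumptions}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\mise}{MISE}
\DeclareMathOperator{\ise}{ISE}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\begin{center}
{\large\bf ASYMPTOTICALLY OPTIMAL CHOICE OF SMOOTHNESS\\[2pt]
IN DECONVOLUTION WITH NORMAL ERRORS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
We ask when the smoothness of a deconvolution density estimate can be chosen optimally from the data.
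For normal errors, we construct a choice of penalty for the Smoothness-Penalized Deconvolution (SPeD) estimator whose integrated squared error is asymptotically equal to that of the best penalty for the observed sample.
The target density must be square-integrable, but no smoothness is assumed.
Optimality is attained in probability if \(\P(|X|>x)=o(1/\log x)\).
It is attained in expectation if \(\P(|X|>x)=o(x^{-2})\), and so whenever \(X\) has finite variance.
Both conditions are sharp: if \(o\) is replaced by \(O\), no estimator comes within a fixed factor of the best penalty for all targets.
For Cauchy errors, no optimal choice exists even among targets with Gaussian tails.
The method also applies to deconvoluting kernel estimators, where it removes the logarithmic cost of adaptation from the known risk bounds for normal errors.
It works by cancelling the sampling noise below a frequency cutoff against the noise just above it.

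\vspace{9pt}
\noindent{\it Key words and phrases:}
Asymptotic optimality, bandwidth, deconvolution, measurement error, oracle, penalty parameter
\end{quotation}

\tableofcontents

\section{Introduction}

Let \(Y_1,\dots,Y_n\) be independent copies of \(Y=X+E\), where the error \(E\) is independent of \(X\) and has a known density \(g\).
The data have density \(h=g*f\), and the object of interest is the density \(f\) of \(X\).
The standard estimators of \(f\) have a tuning parameter, such as the bandwidth of the deconvoluting kernel estimator (Stefanski and Carroll, 1990) or the penalty \(\alpha\) of the SPeD estimator \(f_n^\alpha\) (Yang et al., 2020; Kent and Ruppert, 2024).
The most one can ask of a data-driven \(\hat\alpha\) is that
\begin{equation}\label{eq:stone}
\frac{\|f_n^{\hat\alpha}-f\|^2}{\inf_{\alpha>0}\|f_n^{\alpha}-f\|^2}\to1
\end{equation}
regardless of the smoothness of \(f\).
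Without measurement error, Stone (1984) proved that the cross-validated bandwidth has this property for every bounded density.
Optimality theorems for cross-validation are also available when the characteristic function of \(E\) decays polynomially (Hesse, 1999; Hall and Meister, 2007, Theorem 4.4).
These theorems exclude normal errors.

Our starting point is Kent (2024), who found that cross-validation of SPeD breaks down under normal errors.
His stabilized criterion estimates the risk at a smaller sample size \(m\).
The resulting penalty is then rescaled to sample size \(n\), using a rate that depends on the smoothness of \(f\).
His theory treats normal and Cauchy errors when \(m\) is of smaller order than \(\sqrt n\) and the order of the optimal penalty is given.
It does not address the rescaled penalty.
This leaves open whether the best penalty for the actual sample size can be learned from the data at all.

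Earlier work gives reason for doubt.
Optimal choices are known when the smoothness is specified (Delaigle and Gijbels, 2004), and in a minimax sense on certain classes where the bias dominates (Butucea and Tsybakov, 2008).
For general \(f\), the closest result we know is the oracle inequality of Comte, Rozenholc and Taupin (2006).
Under normal errors its variance term is inflated by the square of the cutoff frequency, a factor of order \(\log n\).
The rule of Duval and Kappus (2018) also has a logarithmic loss.
In sequence models with exponentially decaying singular values such a loss is unavoidable (Tsybakov, 2000; Cavalier et al., 2004).
Moreover, the stochastic part of the integrated squared error has a chi-squared limit (Holzmann and Boysen, 2006).
So even exact knowledge of the risk function need not give \eqref{eq:stone}.

We show that \eqref{eq:stone} can nevertheless be achieved for normal errors, and that the deciding condition concerns the tails of \(f\).
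The table shows when an optimal choice exists.
\begin{center}
\begin{tabular}{lcc}
 & Optimal in probability & Optimal in expectation\\\hline
Normal errors & \(\P(|X|>x)=o(1/\log x)\) & \(\P(|X|>x)=o(x^{-2})\)\\
Cauchy errors & impossible & impossible\\\hline
\end{tabular}
\end{center}
Theorems~\ref{thm:mise} and~\ref{thm:ise} give the positive results.
Theorem~\ref{thm:lower} shows that neither \(o\) can be replaced by \(O\), and gives the second row.

Our criteria replace \(f\) by a pilot estimate.
That device is familiar from smoothed cross-validation (Hall, Marron and Park, 1992) and the bootstrap (Delaigle and Gijbels, 2004), and Botosaru and Powell (2026) use it to stabilize cross-validation in deconvolution.
The new ingredient is the pilot.
It is known that, for normal errors, the random part of a kernel estimate is governed by the empirical characteristic function at a single frequency, and that this behavior changes at the Cauchy law (van Es and Uh, 2004, 2005; Holzmann and Boysen, 2006).
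Those papers use the fact to obtain limit distributions.
We use it to estimate the realized noise and subtract it.

\subsection{The Estimators}

Write \(\tilde u(t)=\int e^{-itx}u(x)\,dx\) and \(\tilde P_n(t)=\frac1n\sum_je^{-itY_j}\).
We assume throughout that \(f\in L_2\).
Except where Cauchy errors are named, \(\tilde g(t)=e^{-t^2/2}\); any other known error variance reduces to this by rescaling.

We regard transforms as functions on \([0,\infty)\), with inner product \(\langle u,v\rangle=\frac1\pi\operatorname{Re}\int_0^\infty u\bar v\).
Then \(\|\tilde u\|\) is the usual \(L_2\) norm of a real function \(u\).
A subscript \(\le s\) or \(>s\) restricts the integral to those frequencies.
The letters \(c,C\) denote positive constants that may depend on \(f\) and may change from line to line.

\begin{definition}
A \emph{filter} is a nonincreasing function \(w:[0,\infty)\to[0,1]\) with \(V(w)=\|w/\tilde g\|^2<\infty\).
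It defines an estimator \(f_n^w\) by \(\tilde f_n^w=w\tilde P_n/\tilde g\).
For a fixed nonempty family \(\W\) of filters, put
\[
\ise_n(w)=\|f_n^w-f\|^2,\qquad \mise_n(w)=\E\ise_n(w),\qquad r_n=\inf_{w\in\W}\mise_n(w).
\]
A filter is \emph{steep} if, for every \(u\ge1\) with \(w(u)\le\frac12\),
\[
w(t)\le\bar w_u(t):=\min(1,e^{u^2-t^2})\quad\text{for all }t\ge 0.
\]
\end{definition}

The SPeD family consists of \(w_\alpha(t)=(1+\alpha t^{2\nu}|\tilde g(t)|^{-2})^{-1}\) for all \(\alpha>0\), with \(\nu\ge1\) fixed.
A deconvoluting kernel family consists of \(w(t)=\tilde K(bt)\) for all \(b>0\), where \(\tilde K\) is compactly supported and nonincreasing on \([0,\infty)\), with \(\tilde K(0)=1\).
The usual choices are \(\tilde K(t)=(1-t^2)_+^3\) and the sinc kernel \(\tilde K=\mathbf 1_{[0,1]}\).

Put \(B(w)=\|(1-w)\tilde f\|^2\), \(\xi=(\tilde P_n-\tilde h)/\tilde g\) and \(G(u)=e^{u^2}/u\).

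\begin{proposition}\label{prop:facts}
The estimators have these properties.
\begin{enumerate}[label=(\roman*)]
\item \(\ise_n(w)=\|w\xi-(1-w)\tilde f\|^2\) and \(\mise_n(w)=B(w)+\frac1nV(w)-\frac1n\|w\tilde f\|^2\).
\item For \(u\ge1\), \(V(w)\ge c\,w(u)^2G(u)\) and \(V(\bar w_u)\le CG(u)\).
\item The SPeD and sinc filters are steep.
\item For SPeD, \(nr_n\to\infty\). The same holds for every family if \(\tilde f\) has unbounded support.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:facts}]
\textbf{Part (i):} We have \(\tilde f_n^w=w(\tilde f+\xi)\), \(\E\xi=0\) and \(n\E|\xi|^2=|\tilde g|^{-2}-|\tilde f|^2\).

\noindent\textbf{Part (ii):} Use the monotonicity of \(w\), together with \(\int_0^ue^{t^2}dt\asymp G(u)\) and \(\int_u^\infty e^{-t^2}dt\le e^{-u^2}/(2u)\).

\noindent\textbf{Part (iii):} If \(w_\alpha(u)\le\frac12\), then \(\alpha u^{2\nu}e^{u^2}\ge1\).
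So \(w_\alpha(t)\le(\alpha t^{2\nu}e^{t^2})^{-1}\le e^{u^2-t^2}\) for \(t\ge u\).
The sinc case is immediate.

\noindent\textbf{Part (iv):} Fix \(u\ge1\).
If \(w(u)>\frac12\), then \(V(w)\ge cG(u)\).
Among filters with \(w(u)\le\frac12\), \(B(w)\) is bounded away from zero.
For SPeD this is because \(\alpha\) is bounded below, and in the other case because \(B(w)\ge\frac14\|\tilde f\|^2_{>u}\).
Hence \(\liminf nr_n\ge cG(u)-\|f\|^2\), and \(u\) is arbitrary.
\end{proof}

\section{Estimation of the Error}

\subsection{Cancelling the Noise}

We begin informally.
Consider an estimate that uses frequencies up to \(\tau\).
Division by \(\tilde g\) places nearly all of its variance within a distance of order \(1/\tau\) from \(\tau\).
Over that distance \(\tilde g\) falls by a constant factor.
The sampling noise \(\tilde P_n-\tilde h\) barely changes, because its correlation length does not shrink with \(\tau\).
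So the frequencies slightly above \(\tau\) carry almost the same noise as those slightly below, and much less signal.
Taking a difference removes most of the noise and little of the signal.
This is not possible in a sequence model, where the noise is independent across frequencies.

\begin{definition}
For an integer \(k\ge4\) and \(\tau=\sqrt k\), the \emph{reflected estimate} of \(\tilde f\) is
\[
\psi_k(t)=e^{t^2/2}\big[\tilde P_n(t)-2\tilde P_n(2\tau-t)+\tilde P_n(4\tau-3t)\big]\mathbf 1\{t\le\tau\}.
\]
\end{definition}

Equivalently, for \(t\le\tau\),
\begin{equation}\label{eq:average}
\psi_k(t)=\frac1n\sum_{j=1}^ne^{t^2/2}e^{-itY_j}\big(1-e^{-2i(\tau-t)Y_j}\big)^2 .
\end{equation}
If \(X\) has finite variance, the last factor multiplies the integrated variance by \(o(\tau^{-2})\).
Choosing \(\tau\) from the data costs a factor of order \(\tau^2\), so the gain is just large enough.
A first difference would multiply the variance by a factor of exact order \(\tau^{-2}\), which would not suffice.

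\subsection{The Pilot and the Criteria}

Fix a \emph{level function}, either \(\ell(x)=x^2\) or \(\ell(x)=\log(x^2)\).
The first gives optimality in expectation.
The second gives optimality in probability under a weaker tail condition.
We choose \(k\) by the method of Lepskii (1990), with an empirical variance in the threshold.

\begin{definition}\label{def:pilot}
For \(4\le k\le k_{\max}=\lfloor2\log n\rfloor\), let
\[
q_k(y)=\frac{16}{\pi}\int_0^{\sqrt k}e^{(k+t^2)/2}\sin^4\big((\sqrt k-t)y\big)\,dt,
\qquad
\lambda_k^2=\frac{24\,\ell(\sqrt k)}{n^2}\sum_{j=1}^nq_k(Y_j).
\]
Let \(\hat k\) be the smallest such \(k\) for which \(\|\psi_j-\psi_k\|\le4\lambda_j\) whenever \(k<j\le k_{\max}\).
The \emph{reflected pilot} is \(\psi=\psi_{\hat k}\).
\end{definition}

\begin{definition}
The two \emph{reflected criteria} are
\[
\widehat{\mise}(w,m)=\|(1-w)\psi\|^2+\frac{V(w)}m,
\qquad
\widehat{\ise}(w)=\|\tilde f_n^w-\psi\|^2 .
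\]
Let \(\hat w_m\) minimize the first over \(\W\), and let \(\hat w\) minimize the second, each to within \(1/n\).
\end{definition}

Every family of filters is separable in the norm \(\|w/\tilde g\|\), so these choices can be made measurably.

\begin{remark}[Tuning]
The procedure needs no search interval, no rate for the optimal penalty and no bound on the moments of \(X\).
The constants 24 and 4 were chosen for the proofs.
The noise is reduced only by powers of \(\log n\), and we make no claim about small samples.
\end{remark}

\section{Theory for the Reflected Criteria}

\begin{assumptions*}
The errors are normal, and
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} \(\ell(x)\,\P(|X|>x)\to0\) as \(x\to\infty\);
\item\label{A2} \(nr_n\to\infty\).
\end{enumerate}
\end{assumptions*}

Assumption~\ref{A1} holds for \(\ell(x)=x^2\) if \(\E X^2<\infty\), and for \(\ell(x)=\log(x^2)\) if \(\E\log(1+|X|)<\infty\).
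By Proposition~\ref{prop:facts}, \ref{A2} is automatic for SPeD.
For other families it can fail only when \(f\) is band-limited.

The first result says that the error of the pilot is negligible, relative to the oracle risk, up to a frequency \(s\) at which every good filter is already close to zero.

\begin{proposition}\label{prop:pilot}
Assume \ref{A1} and \ref{A2}, and let \(m=m_n\to\infty\) with \(m=O(n)\).
There are nonrandom integers \(k_0\to\infty\) and \(D\to\infty\), with \(D\le k_0/8\) and \(G(\sqrt{k_0})\asymp mr_m\), and random variables \(\Delta\ge0\) with the following properties.
For \(s=\sqrt{k_0+3D}\) and all large \(n\),
\[
\|\psi-\tilde f\|_{\le s}\le\Delta\sqrt{r_m},\qquad
\|\psi-\tilde f\|\le(C+\Delta)\sqrt{r_m},\qquad
\|\tilde f\|_{>s}\le C\sqrt{r_m}.
\]
Also \(\Delta\to0\) in probability, and \(\E\Delta^2\to0\) if \(\ell(x)=x^2\).
\end{proposition}

Consequently the MISE can be minimized at the full sample size \(m=n\), over any family.

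\begin{theorem}\label{thm:mise}
Assume \ref{A1} and \ref{A2}, and let \(m\to\infty\) with \(m=O(n)\). Then
\[
\frac{\mise_m(\hat w_m)}{\inf_{w\in\W}\mise_m(w)}\to1
\]
in probability. If \(\ell(x)=x^2\), the convergence also holds in \(L_1\).
\end{theorem}

In Theorem~\ref{thm:mise}, a nonrandom risk function is evaluated at a random filter.
Our main theorem concerns the actual error of the tuned estimator, when one sample is used both to tune and to fit it.

\begin{theorem}\label{thm:ise}
Assume \ref{A1} and \ref{A2}, and let every filter in \(\W\) be steep. Then
\[
\frac{\|f_n^{\hat w}-f\|^2}{\inf_{w\in\W}\|f_n^w-f\|^2}\to1\quad\text{in probability.}
\]
If \(\ell(x)=x^2\), then also
\[
\E\|f_n^{\hat w}-f\|^2=(1+o(1))\,\E\inf_{w\in\W}\|f_n^w-f\|^2\le(1+o(1))\,r_n .
\]
In particular, with \(\ell(x)=x^2\), both conclusions hold for SPeD at every square-integrable density with finite variance.
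\end{theorem}

In one of Kent's (2024) simulation settings, a data-driven penalty had smaller risk than the best fixed penalty.
For smooth targets our rule achieves this asymptotically, by a definite margin.
Define \(J(f)=\|t^{2\nu}|\tilde g|^{-2}\tilde f\|\).
This is finite, for instance, for a finite normal mixture whose component variances exceed twice the error variance.

\begin{corollary}\label{cor:gamma}
Let \(\W\) be the SPeD family and \(\ell(x)=x^2\). If \ref{A1} holds and \(J(f)<\infty\), then
\[
\limsup_{n\to\infty}\frac{\E\|f_n^{\hat w}-f\|^2}{\inf_{\alpha>0}\mise_n(w_\alpha)}\le\Gamma(5/3)<0.903 .
\]
\end{corollary}

We now show that the hypotheses are sharp.
Each counterexample is a single density that does not change with \(n\).
Let \(\phi_T\) denote the \(\mathrm N(0,T^2)\) density.

\begin{theorem}\label{thm:lower}
Let \(r_n(f)\) be the oracle risk of the SPeD family at \(f\).
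Let \(\hat f_n\) be any sequence of estimators, where \(\hat f_n\) may use \(2n\) observations, and put \(Q_n=\|\hat f_n-f\|^2/r_n(f)\).
Fix \(M<\infty\).
\begin{enumerate}[label=(\roman*)]
\item For normal errors, there is a bounded density \(f\) with \(\P(|X|>x)=O(x^{-2})\) at which \(\limsup\E Q_n>M\).
\item For normal errors, there is a bounded density \(f\) with \(\P(|X|>x)=O(1/\log x)\) at which either \(Q_n\) is not bounded in probability or \(\limsup\P(Q_n>M)=1\).
\item For Cauchy errors, \(\tilde g(t)=e^{-|t|}\), there is a density \(f\) with \(\frac12\phi_1\le f\le\frac32\phi_1\) at which \(Q_n\) is not bounded in probability.
\end{enumerate}
\end{theorem}

This rules out the conclusions of Theorems~\ref{thm:mise} and~\ref{thm:ise} on these classes, for every selection rule.
Indeed, optimality in expectation would give \(\limsup\E Q_n\le1\).
Optimality in probability would give \(\limsup\P(Q_n>x)\le2/x\) for all \(x>0\), by Markov's inequality.
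For Theorem~\ref{thm:mise} with \(m=n\), one tunes on \(n\) observations and fits on the other \(n\).
Theorem~\ref{thm:lower} also holds for the sinc family, because \(\mise_n(\mathbf 1\{w\ge\frac12\})\le4\mise_n(w)\).

\begin{example}[Sinc kernel]
Suppose that \(\E X^2<\infty\), that \(f\) is not band-limited, and that \(\|e^{at^2/2}\tilde f\|<\infty\) for an unknown \(a>0\).
The cutoff \(u\) has risk at most \(C(e^{-au^2}+G(u)/n)\).
So Theorem~\ref{thm:ise} gives a data-driven cutoff with risk \(O\big((n\sqrt{\log n})^{-a/(1+a)}\big)\).
The inequality of Comte, Rozenholc and Taupin (2006, Theorem 1) has \(u^2G(u)\) in place of \(G(u)\).
The resulting rate is slower by the factor \((\log n)^{a/(1+a)}\).
\end{example}

\begin{example}[Other kernels]
The family given by \(\tilde K(t)=(1-t^2)_+^3\) is not steep, but Theorem~\ref{thm:mise} applies to it.
It also applies to the family of all filters, which amounts to choosing the kernel along with the bandwidth.
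To control the actual risk, take \(\ell(x)=x^2\) and split a sample of size \(N\).
Form the pilot from \(n=\lceil\varepsilon N\rceil\) observations and fit on the remaining \(m\).
The risk is \(\E\mise_m(\hat w_m)=(1+o(1))r_m\le(1+o(1))r_N/(1-\varepsilon)\), for any fixed \(\varepsilon\in(0,1)\).
\end{example}

\section{Appendix}

\subsection{Proofs of Results}

We use the weighted norms
\[
\|v\|_{(k)}^2=\frac1\pi\int_0^{\sqrt k}e^{(k-t^2)/2}|v(t)|^2\,dt,
\]
and put \(N_k=\|\psi_k-\E\psi_k\|_{(k)}\) and \(\sigma_k^2=\E q_k(Y)\).
The \(j\)th summand in \eqref{eq:average} has squared weighted norm \(q_k(Y_j)\).

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
\textbf{Bias.}
For \(t\le\tau=\sqrt k\),
\[
\E\psi_k(t)-\tilde f(t)=-2e^{(t^2-(2\tau-t)^2)/2}\tilde f(2\tau-t)+e^{(t^2-(4\tau-3t)^2)/2}\tilde f(4\tau-3t).
\]
Both arguments of \(\tilde f\) are at least \(\tau\), so both exponentials are at most \(e^{-(k-t^2)/2}\).
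A change of variables gives \(\|\E\psi_k-\tilde f\|_{(k)}\le3\|\tilde f\|_{>\tau}\).
Therefore, for any \(s\le\tau\),
\begin{equation}\label{eq:candidate}
\|\psi_k-\tilde f\|\le4\|\tilde f\|_{>\tau}+N_k,\qquad
\|\psi_k-\tilde f\|_{\le s}\le e^{-(k-s^2)/4}\big(4\|\tilde f\|_{>\tau}+N_k\big).
\end{equation}

\noindent\textbf{Reference frequencies.}
By \ref{A2} and Proposition~\ref{prop:facts}(i), for large \(n\) there is \(w_0\in\W\) with \(B(w_0)+V(w_0)/m\le2r_m\).
Let \(k_0\) be the least integer with \(\frac1\pi\int_0^{\sqrt{k_0}}e^{t^2}dt\ge8mr_m\).
Then \(k_0\to\infty\) and \(G(\sqrt{k_0})\asymp mr_m\).
Since \(8mr_m\,w_0(\sqrt{k_0})^2\le V(w_0)\le 2mr_m\), we have \(w_0(\sqrt{k_0})\le\frac12\), and so
\begin{equation}\label{eq:tail}
\|\tilde f\|^2_{>\sqrt{k_0}}\le4B(w_0)\le8r_m .
\end{equation}
This proves the third inequality of the proposition.

By Lemma~\ref{lem:q}, \(\epsilon_n=\sup_{k\ge k_0}\ell(\sqrt k)\sigma_k^2/G(\sqrt k)\to0\).
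Choose integers \(D\to\infty\) with \(D\le k_0/8\) and \(e^{4D}\epsilon_n\to0\), and put \(k_1=k_0+4D\).
Since \(mr_m=O(n)\), we have \(k_0\le(1+o(1))\log n\), so \(k_1\le k_{\max}\) for large \(n\).
Also
\begin{equation}\label{eq:lambda}
\E\lambda_{k_1}^2\le24\,\epsilon_ne^{4D}G(\sqrt{k_0})/n=o(r_m).
\end{equation}

\noindent\textbf{The selected index.}
Put
\[
\beta=4\|\tilde f\|_{>\sqrt{k_1}},\qquad
\zeta=\max_{k_1\le k\le k_{\max}}(N_k-\lambda_k)_+,\qquad
\bar k=\max(\hat k,k_1).
\]
The definition of \(\hat k\) gives \(\|\psi-\psi_{\bar k}\|\le4\lambda_{k_1}\).

Suppose that \(\hat k>k_1\).
Then the index \(\hat k-1\ge k_1\) fails the test in Definition~\ref{def:pilot} against some \(j\ge\hat k\).
The thresholds are nondecreasing by Lemma~\ref{lem:q}, so \eqref{eq:candidate} gives
\[
4\lambda_j<\|\psi_j-\psi_{\hat k-1}\|\le2\beta+2\lambda_j+2\zeta .
\]
Hence \(\lambda_{\hat k}\le\lambda_j\le\beta+\zeta\), and \(N_{\hat k}\le\beta+2\zeta\).
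If instead \(\hat k\le k_1\), then \(N_{\bar k}\le\lambda_{k_1}+\zeta\).
In both cases \(N_{\bar k}\le\beta+\lambda_{k_1}+2\zeta\).

Now apply \eqref{eq:candidate} at \(\bar k\), noting that \(\bar k-s^2\ge D\):
\[
\|\psi-\tilde f\|\le2\beta+5\lambda_{k_1}+2\zeta,\qquad
\|\psi-\tilde f\|_{\le s}\le2e^{-D/4}\beta+5\lambda_{k_1}+2\zeta .
\]
Define \(\Delta\sqrt{r_m}\) to be the last bound.
The claims follow from \eqref{eq:tail}, \eqref{eq:lambda} and Lemma~\ref{lem:conc}, because \(1/n=o(r_m)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mise}]
Write \(r=r_m\) and \(R(w)=B(w)+V(w)/m\).
Then \(0\le R(w)-\mise_m(w)\le\|f\|^2/m=o(r)\).
Splitting the integrals at \(s\) gives
\[
\widehat{\mise}(w,m)=R(w)+\big(\|\psi\|_{>s}^2-\|\tilde f\|_{>s}^2\big)+I_1(w)-I_2(w),
\]
where the term in parentheses does not depend on \(w\), and
\begin{align*}
I_1(w)&=\|(1-w)\psi\|_{\le s}^2-\|(1-w)\tilde f\|_{\le s}^2,\\
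I_2(w)&=\frac1\pi\int_s^\infty(2w-w^2)(|\psi|^2-|\tilde f|^2)\,dt .
\end{align*}
Proposition~\ref{prop:pilot} gives
\[
|I_1(w)|\le2\Delta\sqrt{rR(w)}+\Delta^2r,\qquad |I_2(w)|\le Cw(s)r+C\Delta^2r .
\]
Since \(G(s)\ge ce^{3D}mr\), Proposition~\ref{prop:facts}(ii) gives \(w(s)\le Ce^{-D}\sqrt{R(w)/r}\).
So for each \(\varepsilon\in(0,1)\), simultaneously for all \(w\),
\[
|I_1(w)|+|I_2(w)|\le\varepsilon R(w)+C_\varepsilon(\Delta^2+e^{-2D})r .
\]
By the definition of \(\hat w_m\),
\[
(1-\varepsilon)R(\hat w_m)\le(1+\varepsilon)\inf_{\W}R+2C_\varepsilon(\Delta^2+e^{-2D})r+1/n .
\]
Divide by \(r\), let \(n\to\infty\), and then let \(\varepsilon\to0\).
The ratio in the theorem is at least one, so both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ise}]
Write \(r=r_n\), \(L=\ise_n\) and \(L_*=\inf_\W L\), so that \(\E L_*\le r\).
We use Proposition~\ref{prop:pilot} with \(m=n\).

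\noindent\textbf{Step 1: \(r/L_*=O_p(1)\).}
Fix a small \(\varepsilon>0\) and define \(u\ge1\) by \(G(u)=\varepsilon nr\), so that \(u\to\infty\).
Lemma~\ref{lem:small} gives \(r/L(w)=O_p(1)\), uniformly over filters with \(w(u)>\frac12\).

Every other filter in \(\W\) satisfies \(w\le\bar w_u\).
It therefore has \(V(w)/n\le C\varepsilon r\), and hence \(B(w)\ge r-V(w)/n\ge r/2\).
By Markov's inequality, \(\|\bar w_u\xi\|^2\le r/4\) with probability at least \(1-4C\varepsilon\).
On that event all these filters have
\[
\sqrt{L(w)}\ge\sqrt{B(w)}-\|\bar w_u\xi\|\ge(2^{-1/2}-2^{-1})\sqrt r .
\]
Since \(\varepsilon\) is arbitrary, the claim follows.

\noindent\textbf{Step 2: convergence in probability.}
Expanding the square shows that \(\widehat{\ise}(w)\) equals \(L(w)-2I(w)\) plus a term that does not depend on \(w\), where
\[
I(w)=\langle\tilde f_n^w-\tilde f,\psi-\tilde f\rangle_{\le s}+\langle\tilde f_n^w,\psi-\tilde f\rangle_{>s}.
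\]
By Proposition~\ref{prop:pilot},
\begin{equation}\label{eq:I}
\frac{|I(w)|}{L(w)}\le\Delta\sqrt{\frac r{L(w)}}+(C+\Delta)\frac{\sqrt r\,\|\tilde f_n^w\|_{>s}}{L(w)} .
\end{equation}
The first term is uniformly \(o_p(1)\) by Step 1.
For the second term, now take \(u=\sqrt{k_0+D}\) and consider two cases.

If \(w(u)\le\frac12\), steepness gives \(\|\tilde f_n^w\|_{>s}\le e^{-2D}\|\tilde f\|_{>s}+\|\bar w_u\xi\|_{>s}\).
Here
\[
\E\|\bar w_u\xi\|_{>s}^2\le\frac{e^{2u^2-s^2}}{2\pi ns}\le\frac{e^{-D}G(\sqrt{k_0})}n=o(r).
\]
So \(\|\tilde f_n^w\|_{>s}=o_p(\sqrt r)\) uniformly over these filters, and Step 1 applies.

If \(w(u)>\frac12\), then \(r/L(w)=o_p(1)\) uniformly, by Lemma~\ref{lem:small} and \(G(u)\ge ce^Dnr\).
Also \(\|\tilde f_n^w\|_{>s}\le\sqrt{L(w)}+C\sqrt r\).
So the second term of \eqref{eq:I} is again uniformly \(o_p(1)\).

Thus \(\eta=\sup_\W2|I|/L\to0\) in probability.
The definition of \(\hat w\) gives \((1-\eta)L(\hat w)\le(1+\eta)L_*+1/n\).
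Finally, \(1/n=o_p(L_*)\) by Step 1 and \ref{A2}.

\noindent\textbf{Step 3: expectations.}
Let \(\ell(x)=x^2\) and \(d=\sqrt{L(\hat w)}-\sqrt{L_*}\).
By Step 2 and \(\E L_*\le r\), we have \(d^2/r\to0\) in probability.
The triangle inequality gives \(0\le d\le2\|\psi-\tilde f\|+n^{-1/2}\).
So \(d^2/r\le C(1+\Delta^2)\), which is uniformly integrable, and \(\E d^2=o(r)\).
By the Cauchy--Schwarz inequality, \(\E L(\hat w)=\E L_*+o(r)\).
Step 1 gives \(\E L_*\ge cr\), which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gamma}]
By Theorem~\ref{thm:ise}, it suffices to bound \(\E L_*/r_n\).
As \(\alpha\to0\), monotone convergence gives \(B(w_\alpha)\sim\alpha^2J(f)^2\).
Let \(u=u(\alpha)\) solve \(\alpha u^{2\nu}e^{u^2}=1\), and substitute \(t=u+z/(2u)\).
Then \(w_\alpha(t)^2e^{t^2-u^2}\) tends to \(e^z/(1+e^z)^2\), and by steepness it is at most \(e^{-|z|/2}\).
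Hence \(V(w_\alpha)\sim(2\pi\alpha u^{2\nu+1})^{-1}\), where \(u^2\sim\log(1/\alpha)\).

Define \(\alpha_n\to0\) by \(V(w_{\alpha_n})=2n\alpha_n^2J(f)^2\).
Put \(\rho_n=\alpha_n^2J(f)^2\) and \(u_n=u(\alpha_n)\).
For fixed \(x>0\) and \(w=w_{x\alpha_n}\),
\[
B(w)/\rho_n\to x^2,\qquad V(w)/(n\rho_n)\to2/x .
\]
Both ratios are monotone in \(x\), so \(r_n/\rho_n\to\min_x(x^2+2/x)=3\).

Let \(Z=\sqrt n(\tilde P_n-\tilde h)\).
Then \(\E|Z(t)|^2\le 1\) and \(\E|Z(t)-Z(t')|^2\le2-2\operatorname{Re}\tilde h(t-t')\).
The probability measure proportional to \(w^2e^{t^2}dt\) concentrates within \(o(1)\) of \(u_n\).
It follows that \(\|w\xi\|^2/\rho_n-2|Z(u_n)|^2/x\to0\) in \(L_1\).
Both \(\E\|w\xi\|^2_{\le u_n-1}\) and \(\|(1-w)\tilde f\|^2_{>u_n-1}\) are \(o(\rho_n)\), so \(\E|\langle w\xi,(1-w)\tilde f\rangle|=o(\rho_n)\).
Therefore
\[
L(w_{x\alpha_n})/\rho_n-x^2-2|Z(u_n)|^2/x\to0\quad\text{in }L_1 .
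\]
The covariance matrix of the real and imaginary parts of \(Z(u_n)\) tends to half the identity.
By the central limit theorem, \(|Z(u_n)|^2\) converges in law to a standard exponential variable \(W\), and its second moments are bounded.
So for every finite set \(\mathcal X\subset(0,\infty)\),
\[
\limsup\E L_*/\rho_n\le\E\min_{x\in\mathcal X}(x^2+2W/x).
\]
As \(\mathcal X\) increases to a dense set, the right side decreases to \(3\E W^{2/3}=3\Gamma(5/3)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the principle behind lower bounds for adaptation (Lepskii, 1990; Brown and Low, 1996): an estimator that does well at a very smooth density must miss certain perturbations of it.
We then accumulate such perturbations.

\noindent\textbf{The base density.}
Let \(\Lambda\ge1\).
Take \(\ell(x)=x^2\) in part (i) and \(\ell(x)=\log(x^2)\) in part (ii).
In these two parts, put
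\[
f_0=\sum_{i\ge1}2^{-i}\phi_{T_i},\qquad\text{where }\ell(T_i)=100\Lambda\,2^i .
\]
In part (iii), put \(f_0=\phi_1\).
Define \(\|v\|_*=\sup|v|/f_0\), and let \(\F\) be the set of densities with \(\|f-f_0\|_*<\frac12\).
These densities are bounded, and \(J(f_0)<\infty\).

In parts (i) and (ii), every \(f\in\F\) has the required tails.
Indeed, for \(T_i\le x\), the mass of \(\phi_{T_i}\) outside \([-x,x]\) is at most \(3T_i^4/x^4\le3\ell(T_i)^2/\ell(x)^2\).
Since the \(\ell(T_i)\) form a geometric sequence, for \(x\ge T_1\) we get
\[
\ell(x)\P(|X|>x)\le C\Lambda\sum_i\min\Big(\frac{\ell(x)}{\ell(T_i)},\frac{\ell(T_i)}{\ell(x)}\Big)\le C\Lambda .
\]

\noindent\textbf{Accumulating perturbations.}
Call \(Q_n\) \emph{bounded} at \(f\) if \(\E Q_n=O(1)\) in part (i), or if \(Q_n=O_p(1)\) in parts (ii) and (iii).
If \(Q_n\) is not bounded at some \(f\in\F\), there is nothing to prove.
So suppose that it is bounded at every \(f\in\F\).

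For fixed \(n\), \(x\) and \(\varepsilon\), consider
\[
\mathcal U(n,x,\varepsilon)=\big\{f\in\F:\P_f\big(\|\hat f_n-f\|^2>x\,r_n(f)\big)>1-\varepsilon\big\}.
\]
This set is open for \(\|\cdot\|_*\).
To see this, note that convergence in \(\|\cdot\|_*\) implies convergence in \(L_1\) and \(L_2\).
The laws of the sample then converge in total variation.
Also \(r_n\) is upper semicontinuous, being an infimum of continuous functions of \(f\).
Fatou's lemma shows that the probability above is lower semicontinuous in \(f\).

Apply Lemma~\ref{lem:step} repeatedly, starting from \(f_0\).
We obtain integers \(n_j>j\) and nested closed balls of densities, with radii tending to zero.
The \(j\)th ball has a center \(f_j\) with \(J(f_j)<\infty\), and it lies in \(\mathcal U(n_j,c_0\Lambda^{2/3},1/j)\).
By completeness the balls have a common point \(f\in\F\), at which
\[
\P_f(Q_{n_j}>c_0\Lambda^{2/3})>1-1/j\quad\text{for all }j .
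\]
For parts (i) and (ii), fix \(\Lambda\) at the outset so that \(c_0\Lambda^{2/3}>M\).
In part (iii), \(\F\) does not depend on \(\Lambda\), so we may take \(\Lambda=j\) at step \(j\).
Then \(Q_{n_j}\to\infty\) in probability.
\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{lem:q}
For \(k\ge4\), \(q_k(y)\) is nondecreasing in \(k\), and
\[
\sup_yq_k(y)\le CG(\sqrt k),\qquad\sigma_k^2\ge c\,G(\sqrt k)/k^2 .
\]
Under \ref{A1}, \(\ell(\sqrt k)\sigma_k^2/G(\sqrt k)\to0\).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:q}]
With \(\tau=\sqrt k\),
\[
q_k(y)=\frac{16}\pi\int_0^\tau e^{(\tau^2+(\tau-v)^2)/2}\sin^4(vy)\,dv,
\]
which is nondecreasing in \(\tau\).
Put \(z=\tau v\).
The exponent is at most \(\tau^2-z/2\), and \(\sin^4(vy)\le(1+z^4)\min(1,y^4/\tau^4)\).
Therefore
\[
q_k(y)\le CG(\tau)\min(1,y^4/\tau^4).
\]
If \(1\le|y|\le2\) and \(v\le1/\tau\), the exponent is at least \(\tau^2-1\) and \(|\sin(vy)|\ge v/2\).
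So \(q_k(y)\ge cG(\tau)/\tau^4\) for these \(y\), and they have positive probability.

It remains to show that \(\ell(\tau)\E\min(1,Y^4/\tau^4)\to0\).
Since the errors are normal, \(Y\) inherits \ref{A1} from \(X\).
If \(\ell(x)=\log(x^2)\), bound the expectation by \(\tau^{-2}+\P(|Y|>\sqrt\tau)\).
If \(\ell(x)=x^2\), dominated convergence gives
\[
\tau^2\E\min(1,Y^4/\tau^4)=4\int_0^1z\,(z\tau)^2\,\P(|Y|>z\tau)\,dz\to0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:conc}
Let \(k_1\to\infty\) with \(k_1\le k_{\max}\), and let \(\zeta=\max_{k_1\le k\le k_{\max}}(N_k-\lambda_k)_+\).
Then \(\P(\zeta>0)\to0\).
If \(\ell(x)=x^2\), then also \(\E\zeta^2=O(1/n)\).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use Bernstein's inequality in a separable Hilbert space, which follows from Pinelis (1994, Theorem 3.4).
If \(U_1,\dots,U_n\) are independent and centered, with \(\|U_j\|\le b\) and \(\E\|U_j\|^2\le\sigma^2\), then
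\[
\P\Big(\Big\|\sum_jU_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2n\sigma^2+2bx/3}\Big).
\]
Apply this to the centered summands of \eqref{eq:average} in the norm \(\|\cdot\|_{(k)}\).
Here \(\sigma=\sigma_k\), and \(b^2=4\sup q_k\le Ck^2\sigma_k^2\) by Lemma~\ref{lem:q}.
Take \(x^2=12n\ell(\sqrt k)\sigma_k^2\).
For large \(n\) we have \(2bx/3\le n\sigma_k^2\) for all \(k\le k_{\max}\), so
\[
\P\big(N_k^2\ge12\ell(\sqrt k)\sigma_k^2/n\big)\le2e^{-4\ell(\sqrt k)} .
\]
The multiplicative Chernoff bound gives
\[
\P\Big(\frac1n\sum_jq_k(Y_j)<\frac{\sigma_k^2}2\Big)\le\exp\Big(-\frac{n\sigma_k^2}{8\sup q_k}\Big)\le e^{-cn/\log^2n}.
\]
Hence \(\P(N_k>\lambda_k)\le2e^{-4\ell(\sqrt k)}+e^{-cn/\log^2n}\).
Since \(e^{-4\ell(\sqrt k)}\le k^{-4}\), summing over \(k\) proves the first claim.

Expanding the fourth power gives \(\E N_k^4\le3b^4/n^2\le Ce^{2k}/n^2\).
If \(\ell(\sqrt k)=k\), the Cauchy--Schwarz inequality now yields
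\[
\E\zeta^2\le\sum_{k=k_1}^{k_{\max}}\big(\E N_k^4\;\P(N_k>\lambda_k)\big)^{1/2}
\le\frac Cn\sum_{k=k_1}^{k_{\max}}e^k\big(e^{-2k}+e^{-cn/\log^2n}\big)=O(1/n).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:small}
If \(u=u_n\to\infty\), then \(G(u)/(n\ise_n(w))=O_p(1)\), uniformly over all filters with \(w(u)>\frac12\).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let \(\omega(t)=\tilde f(t)/|\tilde f(t)|\), with \(\omega(t)=1\) where \(\tilde f(t)=0\).
Put \(H=\sqrt n\operatorname{Im}[\bar\omega(\tilde P_n-\tilde h)]\).
Since \(\bar\omega\tilde f\) is real,
\[
|w\xi-(1-w)\tilde f|\ge w\,|\operatorname{Im}(\bar\omega\xi)|=w\,e^{t^2/2}|H|/\sqrt n .
\]
Let \(\mu\) be the probability measure on \([0,u]\) proportional to \(e^{t^2}dt\).
Every filter with \(w(u)>\frac12\) then satisfies \(n\ise_n(w)\ge cG(u)\int H^2\,d\mu\).

For each \(t\), \(H(t)\) is a normalized sum of i.i.d.\ centered variables bounded by 2.
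Their variance tends to \(\frac12\) as \(t\to\infty\), because \(\tilde h(t)\) and \(\tilde h(2t)\) tend to zero.
The Berry--Esseen theorem gives \(\P(|H(t)|\le\eta)\le C(\eta+n^{-1/2})\) for all \(t\) beyond some \(t_0\).
As \(\mu[0,t_0]\to0\), we have \(\E\mu\{|H|\le\eta\}\le C\eta+o(1)\).
By Markov's inequality, \(\int H^2d\mu\ge\eta^2/2\) with probability at least \(1-2C\eta-o(1)\).
\end{proof}

\begin{lemma}\label{lem:step}
Use the notation of the proof of Theorem~\ref{thm:lower}.
There is \(c_0>0\), depending only on \(\nu\), with the following property.
Suppose that \(f\in\F\), \(J(f)<\infty\), and \(Q_n\) is bounded at \(f\).
Then for every \(\varepsilon>0\) there are \(n>1/\varepsilon\) and \(f'\in\mathcal U(n,c_0\Lambda^{2/3},\varepsilon)\) with \(J(f')<\infty\) and \(\|f'-f\|_*<\varepsilon\).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
In this proof \(c\) and \(C\) depend only on \(\nu\).
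Write \(\gamma=|\tilde g|^{-2}\), and let \(\kappa=1\) for normal errors and \(\kappa=0\) for Cauchy errors.

\noindent\textbf{A bound for the oracle.}
Given \(\theta,\mu\ge1\), take \(\alpha^{-1}=\mu\theta^{2\nu}\gamma(\theta)\), and define \(u\ge\theta\) by \(\gamma(u)=\mu\gamma(\theta)\).
Then \(w_\alpha\le\min(1,\gamma(u)/\gamma)\), so \(V(w_\alpha)\le C\gamma(u)/u^\kappa\).
Also \(1-w_\alpha\le\alpha t^{2\nu}\gamma\).
Thus every square-integrable density \(v\) satisfies
\begin{equation}\label{eq:oracle}
r_n(v)\le\Big(\frac{J(v)}{\mu\theta^{2\nu}\gamma(\theta)}\Big)^2+\frac{C\mu\gamma(\theta)}{n\theta^\kappa}.
\end{equation}
Taking \(\mu=1\) and \(\gamma(\theta)=n^{1/3}\) gives \(r_n(f)=O(n^{-2/3})\).
Let \(A=\{\|\hat f_n-f\|^2>n^{-3/5}\}\).
Since \(Q_n\) is bounded at \(f\),
\begin{equation}\label{eq:null}
\P_f(A)=O(n^{-1/15})\ \text{ in part (i)},\qquad\P_f(A)\to0\ \text{ in parts (ii) and (iii)}.
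\end{equation}

\noindent\textbf{The perturbations.}
For normal errors, let \(i\to\infty\) and take
\[
T=T_i,\qquad n=\lceil e^{2T^2}\rceil,\qquad\Theta=\{T+j:j=0,1,\dots,\lfloor T/5\rfloor\}.
\]
For Cauchy errors, let \(n\to\infty\) and take \(T=1\) and \(\Theta=\{\frac14\log n\}\).
In both cases \(\frac12n^{1/2}\le\gamma(\theta)\le n^{3/4}\) and \(\theta^\kappa\ge T\) for \(\theta\in\Theta\).
Define
\[
\delta_\theta(x)=a_\theta\,\phi_T(x)\sin(\theta x),\qquad a_\theta^2=\Lambda\gamma(\theta)/n .
\]
Then \(\int\delta_\theta=0\) and \(\|\delta_\theta\|_*\le a_\theta T^2\to0\).
So for large \(n\), every \(f+\delta_\theta\) belongs to \(\F\) and is within \(\varepsilon\) of \(f\).
Also
\[
\|\delta_\theta\|^2\asymp a_\theta^2/T\ge cn^{-1/2}/\log n .
\]

At \(t=\theta+z/T\ge0\) we have
\[
|\tilde\delta_\theta(t)|\le a_\theta e^{-z^2/2},\qquad
\frac{t^{2\nu}\gamma(t)}{\theta^{2\nu}\gamma(\theta)}\le(1+|z|)^{2\nu}e^{3|z|+z^2/4}.
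\]
Hence \(J(\delta_\theta)\le C\theta^{2\nu}\gamma(\theta)\|\delta_\theta\|\).
Now \eqref{eq:oracle} with \(\mu=\Lambda^{1/3}\) gives, for large \(n\),
\[
r_n(f+\delta_\theta)\le\frac{8J(f)^2}n+C\Big(\frac1{\mu^2}+\frac\mu\Lambda\Big)\|\delta_\theta\|^2\le C\Lambda^{-2/3}\|\delta_\theta\|^2 .
\]
Outside \(A\), we have \(\|\hat f_n-f-\delta_\theta\|\ge\frac12\|\delta_\theta\|\) for large \(n\).
So outside \(A\) the ratio \(Q_n\) at \(f+\delta_\theta\) exceeds \(c_0\Lambda^{2/3}\), for a suitable \(c_0\).

Let \(\bar\P\) be the average of \(\P_{f+\delta_\theta}\) over \(\theta\in\Theta\).
It remains to show that \(\bar\P(A)\to0\), since then \(f'=f+\delta_\theta\) works for some \(\theta\).
We use the second moment method (see Ingster and Suslina, 2003).

\noindent\textbf{Cauchy errors.}
Here \(h(y)\ge\frac12\,g*\phi_1(y)\ge c/(1+y^2)\).
We have \(|\tilde\delta_\theta(t)|+|\tilde\delta_\theta'(t)|\le Ca_\theta e^{-(t-\theta)^2/4}\) for \(t\ge0\).
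By Plancherel's identity,
\[
\int\frac{(g*\delta_\theta)^2}h\le C\big(\|\tilde g\tilde\delta_\theta\|^2+\|(\tilde g\tilde\delta_\theta)'\|^2\big)\le Ca_\theta^2e^{-2\theta}=\frac{C\Lambda}n .
\]
So the likelihood ratio of \(2n\) observations has second moment at most \(e^{2C\Lambda}\).
Therefore \(\bar\P(A)^2\le e^{2C\Lambda}\P_f(A)\to0\).

\noindent\textbf{Normal errors.}
Put \(p=2^{-i-1}=50\Lambda/\ell(T)\), so that \(f\ge p\phi_T\).
For large \(n\),
\[
f+\delta_\theta=p\,(\phi_T+\delta_\theta/p)+(f-p\phi_T)
\]
is a mixture with two components, and the same is true of \(f\) with \(\delta_\theta\) replaced by zero.
Reveal which component produced each observation.
This does not change the probability of \(A\).

An observation from the second component has likelihood ratio one.
Under \(f\), an observation from the first component is \(\mathrm N(0,S^2)\) with \(S^2=T^2+1\), and \(X\) given \(Y=y\) is \(\mathrm N(yT^2/S^2,T^2/S^2)\).
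Its likelihood ratio is therefore
\[
1+\frac{b_\theta}p\sin\Big(\frac{\theta T^2y}{S^2}\Big),\qquad
b_\theta^2=a_\theta^2e^{-\theta^2T^2/S^2}=\frac\Lambda ne^{\theta^2/S^2}\le\frac{5\Lambda}n .
\]
For one labeled observation, the product of the ratios at \(\theta\) and \(\theta'\) has \(\P_f\)-expectation \(1+c_{\theta\theta'}\), where
\[
c_{\theta\theta'}=\frac{b_\theta b_{\theta'}}{2p}\Big(e^{-T^4(\theta-\theta')^2/(2S^2)}-e^{-T^4(\theta+\theta')^2/(2S^2)}\Big).
\]
Thus \(0\le2nc_{\theta\theta'}\le\frac1{10}\ell(T)e^{-T^2(\theta-\theta')^2/4}\).
The second moment of the likelihood ratio of \(\bar\P\) is
\[
\frac1{|\Theta|^2}\sum_{\theta,\theta'}(1+c_{\theta\theta'})^{2n}\le1+o(1)+\frac5Te^{\ell(T)/10}.
\]
In part (ii), \(e^{\ell(T)/10}=T^{1/5}\), so the second moment tends to one and \(\bar\P(A)-\P_f(A)\to0\).
In part (i), it is \(O(n^{1/20})\), so \(\bar\P(A)^2=O(n^{1/20})\,\P_f(A)\).
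In both parts, \eqref{eq:null} gives \(\bar\P(A)\to0\).
\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Botosaru, I. and Powell, J. L. (2026). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.
\item Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.
\item Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. \emph{Theory Probab. Appl.} 52. arXiv:math/0409471.
\item Cavalier, L., Golubev, G. K., Lepski, O. and Tsybakov, A. B. (2004). Block thresholding and sharp adaptive estimation in severely ill-posed inverse problems. \emph{Theory Probab. Appl.} 48, 426--446.
\item Comte, F., Rozenholc, Y. and Taupin, M.-L. (2006). Penalized contrast estimator for adaptive density deconvolution. \emph{Canad. J. Statist.} 34, 431--452. arXiv:math/0601091.
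\item Delaigle, A. and Gijbels, I. (2004). Bootstrap bandwidth selection in kernel density estimation from a contaminated sample. \emph{Ann. Inst. Statist. Math.} 56, 19--47.
\item Duval, C. and Kappus, J. (2018). An adaptive procedure for Fourier estimators: illustration to deconvolution and decompounding. arXiv:1802.05104.
\item Hall, P., Marron, J. S. and Park, B. U. (1992). Smoothed cross-validation. \emph{Probab. Theory Related Fields} 92, 1--20.
\item Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. \emph{Ann. Statist.} 35, 1535--1558.
\item Hesse, C. H. (1999). Data-driven deconvolution. \emph{J. Nonparametr. Stat.} 10, 343--373.
\item Holzmann, H. and Boysen, L. (2006). Integrated square error asymptotics for supersmooth deconvolution. \emph{Scand. J. Statist.} 33, 849--860.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
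\item Kent, D. (2024). Stabilized cross-validation of smoothness in density deconvolution. arXiv:2401.01478.
\item Kent, D. and Ruppert, D. (2024). Smoothness-penalized deconvolution (SPeD) of a density estimate. \emph{J. Amer. Statist. Assoc.} 119.
\item Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\item Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21, 169--184.
\item Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. \emph{Ann. Statist.} 12, 1285--1297.
\item Tsybakov, A. B. (2000). On the best rate of adaptive estimation in some inverse problems. \emph{C. R. Acad. Sci. Paris S\'er. I} 330, 835--840.
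\item van Es, A. J. and Uh, H.-W. (2004). Asymptotic normality of nonparametric kernel type deconvolution density estimators: crossing the Cauchy boundary. \emph{J. Nonparametr. Stat.} 16, 261--277.
\item van Es, A. J. and Uh, H.-W. (2005). Asymptotic normality of kernel type deconvolution estimators. \emph{Scand. J. Statist.} 32, 467--483.
\item Yang, R., Apley, D. W., Staum, J. and Ruppert, D. (2020). Density deconvolution with additive measurement errors using quadratic programming. \emph{J. Comput. Graph. Statist.} 29, 580--591.
\end{list}
\endgroup

\end{document}
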